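\documentclass[a4paper,12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{On Shortest Improvement Paths of Discrete Preference Games on Finite Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for which finite metric spaces a good order of moves brings every discrete preference game to a pure Nash equilibrium in linearly many improving moves.
First, if the space is orientable modular, then from every profile there is an improvement path to an equilibrium on which the number of moves of each player is bounded in terms of the space alone.
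Second, on every other space and for every fixed parameter, there are unweighted $n$-player games in which all improvement paths from the preferred strategies to an equilibrium have $\Omega(n^2)$ moves. This is tight when the distances are rational, and it applies to the discrete metric with three strategies.
Finally, if only best responses are allowed, the same classification holds for finite subspaces of $\ell_1$, but it fails for a space with sixteen points.
\end{abstract}

\section{Introduction}

A \emph{discrete preference game with a parameter} \cite{CKO18} is given by an unweighted graph $G=(V,E)$ on $n$ players, a finite metric space $\M=(L,d)$ of strategies, a preferred strategy $\beta_i\in L$ for each player $i$, and a number $0\le\alpha<1$. In a profile $x\in L^V$, player $i$ pays
\[
 c_i(x)=\alpha\, d(x_i,\beta_i)+(1-\alpha)\sum_{j\in N(i)}d(x_i,x_j),
\]
where $N(i)$ is her set of neighbors. A move of one player is \emph{improving} if it strictly lowers her cost. An \emph{improvement path} is a sequence of improving moves, and a \emph{best response path} is one in which every move minimizes the cost of the mover. A \emph{pure Nash equilibrium} is a profile without an improving move. We call $(\beta_i)_{i\in V}$ the \emph{truthful profile}.

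Ishizuka and Kamiyama \cite[Section 3]{IK22} proved that on the discrete metric, with $\alpha$ constant, every best response path has $O(n^2)$ moves. They compared this with the case of two strategies, where $O(n)$ moves suffice if the movers are chosen well \cite{CKO18}. The first bound concerns every order of moves and the second concerns the best order, so the comparison leads to two questions.
\begin{itemize}
\item Can a good order of moves also avoid quadratic time when there are three strategies?
\item On which metric spaces does a linear improvement path to an equilibrium always exist?
\end{itemize}
We answer both. The answer to the first is no, and the answer to the second is the class of \emph{orientable modular} spaces, defined in Section \ref{sec:prelim}. This class contains the tree metrics and their $1$-products, and the covering graphs of modular lattices.

\subsection{Our Results}

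\paragraph{Orientable modular spaces}
Section \ref{sec:linear} shows that on such a space, every profile is joined to an equilibrium by an improvement path on which each player moves at most $|L|(|L|-1)$ times. Edge weights and penalties are allowed here.

\paragraph{All other spaces}
Section \ref{sec:quadratic} constructs, for every other space and every fixed $\alpha$, unweighted games in which one particular player must move $\Omega(n^2)$ times on every improvement path from the truthful profile to an equilibrium. For rational distances we prove a matching upper bound whose constant does not depend on $\alpha$. Thus no growth rate between linear and quadratic occurs. The lower bound covers the discrete metric with at least three strategies, so the $O(n^2)$ bound of \cite{IK22} is tight even for the best order. It also covers every $\infty$-product of two or more nontrivial spaces.

\paragraph{Best responses}
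The lower bound holds in particular for best response paths. Section \ref{sec:best} shows that the linear bound also holds for them on modular subspaces of $\ell_1$, with a suitable choice among tied best responses. This completes the classification for subspaces of $\ell_1$. On the other hand, we give an orientable modular space on which all best response paths to an equilibrium can be quadratic.

\subsection{Related Works}

For two strategies, linear schedules appear in \cite{CKO18,FGV16,FKW13}, and Frischknecht et al.\ \cite{FKW13} showed that a bad order can take quadratic time. Lolakapuri et al.\ \cite{LBN19} gave monotone algorithms for tree metrics and products of paths, which choose their own starting profile. They also proved PLS-completeness when large weights or distances are part of the input. Their hardness results do not apply to unweighted games on a fixed rational space, where all improvement paths have polynomial length.

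The closest lower bound is due to Papp and Wattenhofer \cite{PW19}. They proved that the minority process, an anti-coordination dynamics on unweighted graphs, can need $\Omega(n^{2-\epsilon})$ steps under every order. Our bound has no loss in the exponent, and it holds for coordination on every space outside the linear class. We borrow the use of immobile players from \cite{FKW13,LBN19,PW19}, and the use of dense bipartite layers and AND gates from \cite{PW19}. Gadgets that make the next gadget flip several times are familiar from exponential lower bounds for weighted local max-cut \cite{MT10,MS23}. To reach exactly $n^2$, we need a gadget that triples the number of flips with only an additive overhead in weight.

Orientable modular spaces come from the minimum $0$-extension problem, which asks for a global minimum of the potential of a weighted game. That problem is polynomial-time solvable on these spaces \cite{Hir16} and NP-hard on the others \cite{Kar04}; see also \cite{DK21}. So computing some equilibrium on these spaces was already possible, and our concern is whether the players can reach one quickly by their own moves. We use one theorem of Hirai. The growing sets of Section \ref{sec:linear} resemble the balls in his analysis of steepest descent \cite{Hir18}, and monotone best responses go back to Topkis \cite{Top79}. Studying signed interactions between pairs of labels is an idea from \cite{Kar04} and from valued constraint satisfaction \cite{TZ16}.

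\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notations}
Let $\one_s\in\R^L$ be the unit vector of $s\in L$, and let $D$ be the diameter of $\M$. For a \emph{weight vector} $h\in\R_{\ge0}^L$, put
\[
 f_h(x)=\sum_{s\in L}h(s)\,d(x,s),\qquad B(h)=\{x\in L : x \text{ minimizes } f_h\}.
\]
A \emph{game with penalties} \cite{LBN19} has a weight vector $p_i$ for each player and a weight $w_{ij}\ge 0$ for each edge. The cost of player $i$ is $f_{h_i}(x_i)$, where $h_i=p_i+\sum_{j\in N(i)}w_{ij}\one_{x_j}$. We divide the costs of a game with a parameter by $1-\alpha$. It then has this form, with $w_{ij}=1$ and $p_i=\lambda\one_{\beta_i}$ for $\lambda=\alpha/(1-\alpha)$. Its exact potential is
\begin{equation}\label{eq:potential}
 \Phi(x)=\lambda\sum_{i\in V}d(x_i,\beta_i)+\sum_{\{i,j\}\in E}d(x_i,x_j).
\end{equation}

\paragraph{Orientable Modular Spaces}
The \emph{interval} $I(x,y)$ is the set of points $z$ with $d(x,z)+d(z,y)=d(x,y)$. A set is \emph{convex} if it contains the interval between any two of its points. For every $h$ and all sufficiently large $R$,
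\begin{equation}\label{eq:interval}
 B(h+R\one_x+R\one_y)\ \text{ is the set of minimizers of $f_h$ on } I(x,y).
\end{equation}
A \emph{median} of $x,y,z$ is a point of $I(x,y)\cap I(y,z)\cap I(z,x)$. The space is \emph{modular} if every triple has a median. The \emph{support graph} $H$ joins distinct $x,y\in L$ when $I(x,y)=\{x,y\}$. It is connected. An orientation of $H$ is \emph{admissible} if, in every $4$-cycle $x,y,y',x'$, the direction $x\to y$ implies $x'\to y'$. The space is \emph{orientable modular} if it is modular and $H$ has an admissible orientation.

\paragraph{Switches}
A \emph{pair} is an ordered pair $e=(e^0,e^1)$ of distinct points, and its reverse is $\bar e=(e^1,e^0)$. For pairs $e$ and $g$, define
\begin{align*}
 \varphi_e(s)&=d(e^0,s)-d(e^1,s),\\
 J(e,g)&=\varphi_e(g^1)-\varphi_e(g^0)=d(e^0,g^1)+d(e^1,g^0)-d(e^0,g^0)-d(e^1,g^1).
\end{align*}
Thus $J(e,g)$ measures how much a neighbor's move along $g$ encourages a move along $e$. The function $J$ is symmetric, $J(\bar e,g)=-J(e,g)$, and $J(e,e)=2d(e^0,e^1)$. It is also additive: $J((x,z),g)=J((x,y),g)+J((y,z),g)$.

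A pair $e$ is a \emph{switch} if $B(h)=\{e^0,e^1\}$ for some weight vector $h$. Every ordered edge $e$ of $H$ is a switch, with $h=\one_{e^0}+\one_{e^1}$. If $\M$ is modular and $e$ is an edge, then a median of $e^0,e^1,s$ is an endpoint of $e$. Hence
\begin{equation}\label{eq:pm}
 \varphi_e(s)=\pm\, d(e^0,e^1)\qquad\text{for all } s\in L.
\end{equation}

\section{Discrete Preference Games on Orientable Modular Spaces}\label{sec:linear}

This section proves the following theorem.

\begin{theorem}\label{thm:linear}
Let $\M$ be orientable modular. In every game with penalties on $\M$, every profile is joined to a pure Nash equilibrium by an improvement path on which each player moves at most $|L|(|L|-1)$ times.
\end{theorem}

Fix an admissible orientation, and write $x\preceq y$ if there is a directed path from $x$ to $y$, possibly of length zero. We show in Section \ref{sec:mono} that best responses are monotone in this order, also when they are restricted to convex sets. Section \ref{sec:schedule} then gives the path.

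\subsection{Properties of Best Responses}\label{sec:mono}

We use the following consequence of the L-convexity of $d$ and the optimality criterion for L-convex functions.

\begin{theorem}[Hirai \cite{Hir16,Hir18}; see {\cite[Theorems 9 and 10]{DK21}}]\label{thm:hirai}
Let $h$ be a weight vector. If $f_h(x)\le f_h(y)$ for all $y$ with $y\preceq x$ or $x\preceq y$, then $x\in B(h)$.
\end{theorem}

\begin{lemma}\label{lem:order}
If $e^0\preceq e^1$ and $g^0\preceq g^1$, then $J(e,g)\ge0$. The relation $\preceq$ is a partial order, and the two points of every switch are comparable.
\end{lemma}
\begin{proof}
We first claim that if $e=(x,y)$ is a directed edge and $g=(u,v)$ is an ordered edge with $J(e,g)>0$, then $g$ is directed from $u$ to $v$. We use induction on $r=d(x,u)$. Put $\delta=d(x,y)$. Applying \eqref{eq:pm} to $e$ and to $g$ gives
\[
 d(u,v)=\delta,\qquad d(y,v)=r,\qquad d(x,v)=d(y,u)=r+\delta .
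\]
If $r=0$, then $g=e$. Otherwise, let $x'\in I(x,u)$ be adjacent to $x$, and put $\eta=d(x,x')$. Then $d(x',y)=\delta+\eta$ and $d(x',v)=r+\delta-\eta$. So a median $y'$ of $x',y,v$ satisfies
\[
 d(x',y')=\delta,\qquad d(y,y')=\eta,\qquad d(y',v)=r-\eta,\qquad d(x,y')=\delta+\eta .
\]
We have $\varphi_e(x')=-\delta$ and $\varphi_e(y')=\delta$. Since $\varphi_e$ is $2$-Lipschitz, a third point of $I(x',y')$ would violate \eqref{eq:pm}. Hence $x'y'$ is an edge. The same argument with $\varphi_{(x,x')}$ shows that $yy'$ is an edge. By admissibility, $x'\to y'$. Moreover, $d(y',u)\ge r+\delta-\eta$, so $J((x',y'),g)\ge2\delta>0$. As $d(x',u)<r$, the claim follows by induction.

The claim says that $J\ge0$ on directed edges, and additivity gives the first assertion. If $e_1,\dots,e_q$ formed a directed cycle, we would get $0=\sum_iJ(e_i,e_1)\ge J(e_1,e_1)>0$. So $\preceq$ is a partial order.

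Finally, let $B(h)=\{x,y\}$ with $x\ne y$. For small $\epsilon>0$, the only point better than $x$ under $h+\epsilon\one_y$ is $y$. By Theorem \ref{thm:hirai}, $y$ is comparable with $x$.
\end{proof}

For weight vectors, write $h\trianglelefteq h'$ if $h'$ is obtained from $h$ by finitely many transfers of weight, each from some point $u$ to some point $v\succeq u$.

\begin{lemma}\label{lem:mono}
If $h\trianglelefteq h'$ and $x\in B(h)$, then $B(h')$ contains a point $y\succeq x$.
\end{lemma}
\begin{proof}
It suffices to treat $h'=h+t(\one_v-\one_u)$ with $u\prec v$ and $t>0$. Consider the vectors $\xi\in\R^L_{>0}$ with $B(h+\xi)=\{x\}$ and $B(h'+\xi)\subseteq B(h')$. They form an open set. It is nonempty, since it contains the positive vectors close to $\epsilon\one_x$ for small $\epsilon>0$.

Any three of the vectors $d(z,\cdot)$, $z\in L$, are affinely independent, because each vanishes at a point where the others are positive. Hence the vectors under which three given strategies tie form a subspace of codimension two. By avoiding finitely many hyperplanes, we can choose $\xi$ so that on the segment
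\[
 h_\tau=h+\xi+\tau(\one_v-\one_u),\qquad 0\le\tau\le t,
\]
no two strategies tie at $\tau=0$ and no three strategies ever tie.

Follow the minimizer as $\tau$ grows. When it changes from $z$ to $z'$, we have $B(h_\tau)=\{z,z'\}$, so $(z,z')$ is a switch. The slope of $f_{h_\tau}(z)-f_{h_\tau}(z')$ is $J((z,z'),(u,v))$, and it is positive. Lemma \ref{lem:order} gives $z\prec z'$. Thus the last minimizer lies above $x$, and it belongs to $B(h')$.
\end{proof}

For $S\subseteq L$, let ${\uparrow}S$ be the set of points $y$ with $y\succeq x$ for some $x\in S$. Define ${\downarrow}S$ dually.

\begin{lemma}\label{lem:convex}
Let $S$ be convex.
\begin{enumerate}
\item[(i)] The set ${\uparrow}S$ is convex.
\item[(ii)] Let $T$ be convex with $S\subseteq T\subseteq{\uparrow}S$, and let $h\trianglelefteq h'$. If $x$ minimizes $f_h$ on $S$, then some $z\succeq x$ minimizes $f_{h'}$ on $T$.
\end{enumerate}
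\end{lemma}
\begin{proof}
Reversing all edges gives another admissible orientation, so Lemma \ref{lem:mono} also holds downward.

(i) Let $x\succeq x_0\in S$ and $y\succeq y_0\in S$, and let $z\in I(x,y)=B(\one_x+\one_y)$. Then some $z_0\preceq z$ lies in $B(\one_{x_0}+\one_{y_0})=I(x_0,y_0)\subseteq S$.

(ii) Let $y$ minimize $f_{h'}$ on $T$, and take $y_0\in S$ with $y_0\preceq y$. Since $I(x,y_0)\subseteq S$, \eqref{eq:interval} gives $x\in B(h+R\one_x+R\one_{y_0})$ for large $R$. By Lemma \ref{lem:mono}, some $z\succeq x$ lies in $B(h'+R\one_x+R\one_y)$. By \eqref{eq:interval} again, $z\in I(x,y)\subseteq T$ and $f_{h'}(z)\le f_{h'}(y)$.
\end{proof}

\subsection{A Linear Improvement Path}\label{sec:schedule}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $S_i^0$ consist of the initial strategy of player $i$. Put $S_i^t={\uparrow}S_i^{t-1}$ for odd $t$, and $S_i^t={\downarrow}S_i^{t-1}$ for even $t\ge2$. These sets are convex by Lemma \ref{lem:convex}(i) and its dual. If $t\ge1$ and $S_i^{t+1}=S_i^t$, then $S_i^t$ is closed both upward and downward, so it equals $L$ because $H$ is connected. Hence $S_i^{|L|}=L$.

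We run phases $t=1,\dots,|L|$, so that at the end of phase $t$ every player $i$ minimizes her cost on $S_i^t$. This is trivial for $t=0$. Let $t$ be odd; the even case is dual. As long as some player $i$ does not minimize her cost on $S_i^t$, we move her to a minimizer on $S_i^t$ that lies above her current strategy.

Such a minimizer exists. If she has already moved in this phase, then she was optimal on $S_i^t$ after her last move. Otherwise, she was optimal on $S_i^{t-1}$ when the phase began. In either case her neighbors have only moved upward since then, so Lemma \ref{lem:convex}(ii) applies with $T=S_i^t$.

Each move is improving and goes strictly upward. So each player moves at most $|L|-1$ times in a phase. After the last phase, every player is optimal on $L$.
\end{proof}

\section{Discrete Preference Games on the Remaining Spaces}\label{sec:quadratic}

\begin{theorem}\label{thm:quadratic}
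Suppose that $\M$ is not orientable modular. There is $c>0$, depending only on $\M$, with the following property. For every $0\le\alpha<1$ and every $n\ge 1/(c(1-\alpha))$, there is an $n$-player game on $\M$ with parameter $\alpha$ in which one particular player moves at least $cn^2$ times on every improvement path from the truthful profile to a pure Nash equilibrium.
\end{theorem}

Section \ref{sec:twist} finds a structure in $\M$ that reverses the direction of a move. Section \ref{sec:network} uses it to build a network with levels $0,\dots,k$, in which each pass through level $j$ forces three passes through level $j-1$. Level $j$ needs about $3^j$ edges, which fit on about $3^{j/2}$ players. Section \ref{sec:paths} shows that no order of moves can skip a pass.

\subsection{Twisted Walks}\label{sec:twist}

\begin{definition}
A \emph{twisted walk} is a sequence of pairs $e_0,\dots,e_m$ such that $e_m=\bar e_0$ and $J(e_{p-1},e_p)>0$ for $1\le p\le m$.
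\end{definition}

\begin{lemma}\label{lem:twist}
If $\M$ is not orientable modular, then it has a twisted walk consisting of switches.
\end{lemma}
\begin{proof}
Suppose first that $\M$ is not modular. Take a triple $x,y,z$ of minimum perimeter among those without a median. Its three triangle inequalities are strict. Also $I(x,y)\cap I(x,z)=\{x\}$. Indeed, another common point $w$ would give a triple $w,y,z$ of smaller perimeter, whose median would be a median of $x,y,z$.

Let $u\in I(x,y)$. If $d(u,z)<d(u,y)+d(y,z)$, then $x,u,z$ has smaller perimeter, so it has a median. This median lies in $I(x,y)\cap I(x,z)$ and therefore equals $x$. Writing $\delta=d(x,y)$ and $t=d(x,u)$, we conclude that for every $u\in I(x,y)$,
\[
 d(u,z)=\min\{t+d(x,z),\ \delta-t+d(y,z)\}.
\]
Put $\epsilon=(d(y,z)-d(x,z))/\delta\in(-1,1)$ and $h=\one_z+(1-\epsilon/2)\one_x+(1+\epsilon/2)\one_y$. On $I(x,y)$, the function $f_h$ is a constant plus $\min\{(1-\epsilon)t,(1+\epsilon)(\delta-t)\}$. Its minimizers there are exactly $x$ and $y$, so $(x,y)$ is a switch by \eqref{eq:interval}. By symmetry, all pairs from the triple are switches. The strict triangle inequalities now say that
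\[
 (x,y),\ (z,y),\ (z,x),\ (y,x)
\]
is a twisted walk.

Suppose next that $\M$ is modular. For every $4$-cycle $x,y,y',x'$ of $H$, link the ordered edges $e=(x,y)$ and $g=(x',y')$. Since $y\notin I(x,x')$ and $x\notin I(y,y')$, \eqref{eq:pm} gives $J(e,g)=2d(x,y)>0$. If no ordered edge were joined to its reverse by a sequence of links, the connected components would come in mutually reverse pairs. Choosing one component from each pair would give an admissible orientation. Hence such a sequence exists, and it is a twisted walk.
\end{proof}

\subsection{Construction of the Players' Network}\label{sec:network}

Fix a twisted walk of switches. By repeating its first term, we may assume $e_0=e_1=e_2$, so $m\ge3$. Extend it by $e_{p+m}=\bar e_p$. Put $a=J(e_0,e_0)$, and let $a_{\min}$ and $a_{\max}$ be the least and greatest values of $J(e_{p-1},e_p)$. All implied constants depend only on $\M$ and the walk. Let $k\ge1$, and put $N_j=\lceil C\,3^{j/2}\rceil$, where the constant $C\ge4$ is chosen in Lemma \ref{lem:wiring}. Note that $N_{j+1}\le2N_j$.

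\paragraph{Players}
For each $s\in L$, we take a large clique of \emph{pinned} players who prefer $s$. All other players are \emph{working}. Each clique will have more members than there are working players. By the triangle inequality, no pinned player can then be the first pinned player to leave her preferred strategy, so none ever moves.

A working player has a \emph{type} $e$, which is a term of the walk, and she prefers $e^0$. She has \emph{bit} $0$ at $e^0$ and bit $1$ at $e^1$. A \emph{flip} is a move between these two points. The working players are divided into layers as follows.
\begin{itemize}
\item Level $0$ has layers $V_{0,0},V_{0,1},V_{0,2},V_{0,3}$ of sizes $N_1+2$, $2$, $N_1+1$, $1$. All have type $e_0$.
\item Level $j$, for $1\le j\le k$, has layers $V_{j,0},\dots,V_{j,2m+3}$. For $p\le2m+1$, the layer $V_{j,p}$ has size $N_j$ and type $e_p$. The last two layers have sizes $N_{j+1}+1$ and $1$, and type $e_0$.
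\end{itemize}
The first layer of level $j$ is its \emph{entry}. The player $o_j$ in its last layer is its \emph{exit}. For $j\ge1$ and $t\in\{0,1,2\}$, we call $V_{j,tm}$ a \emph{call layer} and $V_{j,tm+1}$ a \emph{return layer} of \emph{index} $t$. Both have type $e_0$ if $t$ is even, and type $\bar e_0$ if $t$ is odd.

We add a level $k+1$ that has only three call layers and three return layers, with these types and of size $N_{k+1}$. It consists of pinned players. Its call layer of index $0$ stands at bit $1$, and its other layers stand at bit $0$.

\paragraph{Edges}
There are three kinds of edges between layers. We direct them for bookkeeping only.
\begin{itemize}
\item \emph{Spine edges} go from some players of $V_{j,p-1}$ to some players of $V_{j,p}$, for $j\le k$.
\item \emph{Call edges} go from the three call layers of level $j$ to the entry of level $j-1$. Each entry player has equally many neighbors in the three layers.
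\item \emph{Return edges} go from $o_{j-1}$ to all players in the three return layers of level $j$.
\end{itemize}
The \emph{strength} of an edge between types $e$ and $g$ is $|J(e,g)|$. The edge is \emph{satisfied} if its ends have equal bits and $J(e,g)>0$, or different bits and $J(e,g)<0$. Spine edges have $J>0$. Call and return edges have strength $a$, and they are satisfied exactly when their ends play the same point. All edges entering a player $v$ have the same strength, denoted by $w(v)$.

In the profiles we consider, one call layer and one return layer of each level $j\ge1$ will be declared \emph{live}, and the others \emph{idle}. A profile is \emph{balanced} if every working player plays a point of her type and the following holds in each such level: one idle call layer stands entirely at $e_0^0$ and the other entirely at $e_0^1$, and likewise for the idle return layers.

The \emph{inputs} and \emph{outputs} of a working player are the edges entering and leaving her, with two exceptions. An entry player disregards the edges from idle call layers, and an exit disregards the edges to idle return layers. The \emph{load} $b(v)$ is the total strength of the outputs of $v$. In particular, $b(o_j)=aN_{j+1}$.

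\begin{lemma}\label{lem:player}
Suppose that the edges leaving a working player $v$ have been fixed, and put $b=b(v)$ and $w=w(v)$. We can choose an integer $\kappa(v)$ with $b/w<\kappa(v)\le b/w+2$ and give $v$ another $O(b+\lambda+1)$ pinned neighbors so that the following holds. If $v$ has $\kappa(v)$ inputs, then in every balanced profile she has no improving move other than a flip, and:
\begin{enumerate}
\item[(R1)] if all her inputs are satisfied, her flip is not improving;
\item[(R2)] if all her outputs and at least one input are satisfied, her flip is not improving;
\item[(R3)] if none of her inputs is satisfied, her flip is improving.
\end{enumerate}
If $v$ is an exit or lies in level $0$, we can take $\kappa(v)=b/a+1$.
\end{lemma}
\begin{proof}
Let $e$ be the type of $v$, and put $\delta=d(e^0,e^1)$. Let $g$ be the type of the preceding layer of her level, or $g=e$ if she is in an entry. Then $J(e,g)=w$. Call a neighbor in a layer \emph{low} if she plays the point of her type with the smaller value of $\varphi_e$, and \emph{high} otherwise. Along every input, the low point is $g^0$ and the high point is $g^1$. Let $\rho$ be $\lambda\varphi_e(e^0)$ plus the sum of $\varphi_e$ over the low points of the outputs. Then $|\rho|=O(b+\lambda)$.

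We build a multiset $P$ of points, and we write $\theta=-\rho-\sum_{s\in P}\varphi_e(s)$.
\begin{enumerate}
\item Take $h$ with $B(h)=\{e^0,e^1\}$, and insert $\lfloor Rh(s)\rfloor$ copies of each $s$, with $R$ chosen below. Since $\sum_sh(s)\varphi_e(s)=0$, they contribute at most $|L|D$ to $\theta$ in absolute value.
\item Insert $\lceil b/w\rceil+2+\lceil\delta/w\rceil$ copies of $g^0$.
\item Insert copies of $e^0$ or $e^1$, each changing $\theta$ by $\pm\delta$, until $b<\theta\le b+\delta$.
\item While $\theta>b+w$, replace one of the copies of $g^0$ from step 2 by $g^1$. Each replacement lowers $\theta$ by $w$.
\end{enumerate}
Put $\kappa=\kappa(v)=\lfloor\theta/w\rfloor+1$. Then
\begin{equation}\label{eq:theta}
 b<\theta\le b+w,\qquad w(\kappa-1)\le\theta<w\kappa ,
\end{equation}
which gives the bounds on $\kappa$. For an exit or a player in level $0$, we have $w=a=2\delta$, and $b$ is a multiple of $a$. Step 3 then gives $\kappa=b/a+1$.

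At least $\kappa$ copies of $g^0$ from step 2 remain. Let $\kappa$ of them stand for the inputs, and realize every other element $s$ of $P$ by a pinned neighbor at $s$. In every profile, the weight vector of $v$ differs from $Rh$ by a vector of $\ell_1$-norm $O(b+\lambda+1)$, and this bound is independent of $R$. So for some $R=O(b+\lambda+1)$, every strategy outside $e$ is always worse than both $e^0$ and $e^1$.

In a balanced profile, the contributions of the disregarded edges to $\varphi_e$ cancel. Hence the cost of $e^0$ minus the cost of $e^1$ equals $S-\theta$, where $S$ is the total strength of the inputs and outputs whose other end is high. A flip from bit $0$ is improving exactly when $S>\theta$, and a flip from bit $1$ exactly when $S<\theta$. An edge at $v$ is satisfied when its other end is low and $v$ has bit $0$, or its other end is high and $v$ has bit $1$.

If all inputs are low, then $S\le b<\theta$. If all are high, then $S\ge w\kappa>\theta$. This proves (R1) and (R3). Under the hypothesis of (R2), we have $S\le w(\kappa-1)\le\theta$ at bit $0$, and $S\ge b+w\ge\theta$ at bit $1$.
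\end{proof}

We now choose the spine and call edges. Process the levels in the order $0,\dots,k$, and the layers of each level from last to first. When we reach a layer, all edges leaving it are known, so we apply Lemma \ref{lem:player} to its players. A player $v$ receives $\kappa(v)$ spine edges, with two exceptions. In a return layer she receives $\kappa(v)-1$ of them, since her return edge is also an input. In an entry she receives $\kappa(v)$ edges from each of the three call layers of the next level. The tails are assigned by going cyclically through the tail layer, so that the numbers of edges at two tails differ by at most one.

\begin{lemma}\label{lem:wiring}
For a suitable constant $C$, this procedure gives a simple graph on $O(3^{k/2}+\lambda)$ players with the following properties.
\begin{enumerate}
\item[(i)] Every working player in a call layer has an outgoing call edge. Every other working player, except the exits, has an outgoing spine edge.
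\item[(ii)] Every player of $V_{0,1}$ is joined to every player of $V_{0,2}$.
\item[(iii)] Every working player in a return layer has an incoming spine edge.
\end{enumerate}
\end{lemma}
\begin{proof}
The graph is simple if no player requests more tails than the tail layer has. By the last sentence of Lemma \ref{lem:player}, $\kappa(o_j)=N_{j+1}+1$, so $o_j$ is joined to the whole preceding layer. In the same way, the players of $V_{0,2}$, $V_{0,1}$, $V_{0,0}$ have $\kappa=2$, $N_1+2$, $3$, respectively. This settles the exits and level $0$, and it proves (ii).

For a layer $Y$, put $F(Y)=\sum_{v\in Y}w(v)\kappa(v)$, and let $F_j=F(V_{j,0})$. The value $F(Y)$ exceeds the total load of $Y$ by at most $2a_{\max}|Y|$. For $j\ge1$, the total load of a layer $V_{j,p}$ other than the exit is at most $F(V_{j,p+1})$, plus $F_{j-1}$ if it is a call layer. Going backward from the exit, we get
\[
 F(Y)\le3F_{j-1}+K_1N_j\qquad\text{for every layer $Y$ of level $j$.}
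\]
Here $K_1$ is independent of $C$ and $k$, and we may also assume $F_0\le K_1N_0$. It follows that
\[
 F(Y)\le K_1\sum_{i=0}^j3^{j-i}N_i\le5K_1C\,3^j .
\]
Every layer of level $j\ge1$ other than the exit has at least $C\,3^{j/2}$ players, and the tails are spread evenly. So each of its players has load at most $10K_13^{j/2}+2a_{\max}$. Thus $\kappa(v)\le K_23^{j/2}$, with $K_2$ independent of $C$ and $k$. This bound uses only layers that were processed earlier. Taking $C\ge K_2$ gives $\kappa(v)\le N_j$, so every step of the procedure is possible.

For (i), it suffices that the head layer requests at least as many tails as the tail layer has players. For the remaining spine edges in (i), the head layer is not a return layer and is at least as large as the tail layer, and $\kappa\ge1$. For call edges, we use induction on the level. The entry $V_{0,0}$ requests $3(N_1+2)$ tails from each call layer. For $j\ge1$, each player of $V_{j,0}$ has a call edge by induction. So her load is at least $a$, and $\kappa\ge2$. The entry therefore requests at least $2N_j\ge N_{j+1}$ tails.

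By (i) and $e_1=e_2$, a player in a return layer has load at least $a$. Hence $\kappa\ge2$, which proves (iii).

There are $O(3^{k/2})$ working players, and all loads are $O(3^{k/2})$. So cliques of size $O(3^{k/2}+\lambda)$ outnumber the working players, and they can supply level $k+1$ and, disjointly from it, the further pinned neighbors of any one player.
\end{proof}

\subsection{Improvement Paths of the Constructed Game}\label{sec:paths}

We define words whose letters are layers. Let $W_0=V_{0,0}V_{0,1}V_{0,2}V_{0,3}$. Let $W_j$ be the word $V_{j,0}\cdots V_{j,2m+3}$ with a copy of $W_{j-1}$ inserted after each of its three call layers. Then $o_0$ occurs $3^k$ times in $W_k$.

Cut $W_k$ after every exit and after every occurrence of $V_{0,1}$, and call the pieces \emph{rounds}. The first round is $V_{k,0}V_{k-1,0}\cdots V_{0,0}V_{0,1}$. Every later round has one of the forms
\begin{gather*}
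 V_{j,tm+1}\cdots V_{j,(t+1)m}\;V_{j-1,0}\cdots V_{0,0}V_{0,1}\qquad(t=0,1),\\
 V_{0,2}V_{0,3},\qquad\qquad V_{j,2m+1}V_{j,2m+2}V_{j,2m+3}.
\end{gather*}
In particular, a return layer occurs only as the first letter of a round. A round contains no layer twice, and it contains at most one call layer of each level.

Start from the truthful profile, flip all layers of some initial rounds, and consider the next round, the \emph{current} one. Let $X$ be a proper subset of its players such that, whenever $v\in X$ is not in the first letter, all neighbors of $v$ in the preceding letter belong to $X$. We call the profile obtained by also flipping $X$ \emph{regular}. A player of the current round is \emph{ready} if she is not in $X$ and she can be added to $X$ without violating the condition on preceding letters.

\begin{lemma}\label{lem:regular}
In a regular profile, the improving moves are exactly the flips of the ready players.
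\end{lemma}
\begin{proof}
We first declare the live layers. For $1\le j\le k$, suppose that the call layers of level $j$ have occurred $3s+t$ times in total before the current round, where $0\le t\le2$. Declare the one of index $t$ live. Do the same, with its own count, for the return layers. In level $k+1$, declare index $0$ live.

Read superscripts modulo $2$. A call or return layer of index $t'$ that has been flipped $q$ times stands at $e_0^{q+t'}$. At the start of the round, we have $q=s+1$ for $t'<t$ and $q=s$ for $t'\ge t$. So the live layer stands at $e_0^{s+t}$, and for each value of $t$ the two idle layers stand at $e_0^{s+1}$ and $e_0^{s}$. Idle layers do not occur in the current round. Hence the profile is balanced, the condition for level $k+1$ being immediate.

The following three facts hold at the start of the round.
\begin{enumerate}
\item[(a)] A spine edge is unsatisfied exactly when its tail has been flipped once more than its head. Indeed, the layers of a level occur in cyclic order.
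\item[(b)] The call edges from live layers are satisfied, except those entering $V_{k,0}$ in the first round. Indeed, for $j\le k$, the entry $V_{j-1,0}$ follows each call layer of level $j$ within the same round. So it has been flipped $3s+t$ times and stands at $e_0^{s+t}$. The entry $V_{k,0}$ flips only once, in the first round.
\item[(c)] The return edges to a live layer are satisfied, unless the round begins with that layer, in which case they are unsatisfied. Indeed, $o_{j-1}$ has been flipped as often as the return layers of level $j$ in total, or once more in the exceptional case.
\end{enumerate}

\emph{Players in the current round.}
If $v$ is in the first letter, then (a)--(c) show that all her inputs are unsatisfied at the start of the round. Their tails do not occur in the round. If $v$ is in a later letter, all her inputs come from the preceding letter, and they are satisfied at the start. In both cases, all inputs are satisfied if $v\in X$, and none is satisfied if $v$ is ready. So (R1) and (R3) give the claim for these players.

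If $v\notin X$ is not ready, then one of her inputs has its tail outside $X$, and this input is satisfied. Her outputs are satisfied at the start of the round by (a)--(c). Their heads lie in the next letter or outside the round, so they are not in $X$. Thus (R2) applies.

\emph{Players outside the current round.}
Suppose first that $v$ is not in a return layer. Every occurrence of a layer with edges into her layer is immediately followed by her layer. Hence all her inputs are satisfied and (R1) applies, unless $v\in V_{0,2}$ and the current round ends with $V_{0,1}$. In that case $X$ does not contain all of $V_{0,1}$, since otherwise Lemma \ref{lem:wiring}(i) would force it to contain the whole round. By Lemma \ref{lem:wiring}(ii), an input of $v$ is satisfied. Her output is satisfied by (a), so (R2) applies.

Finally, let $v$ be in the return layer of index $t$ of level $j$, and suppose that she has been flipped $q$ times. Her outputs are satisfied, because their heads always follow her layer within the same round. By Lemma \ref{lem:wiring}(iii), she has a spine input. If it is satisfied, then (R2) applies. Otherwise, the $(q+1)$-st flip of the call layer $V_{j,tm}$ has begun, so $3q+t$ copies of $W_{j-1}$ are complete. The next copy is not complete, since it is followed by the layer of $v$, which is not in the current round and has been flipped only $q$ times. Thus $o_{j-1}$ has been flipped exactly $3q+t$ times. She stands at $e_0^{q+t}$, as does $v$. So the return edge of $v$ is satisfied, and (R2) applies again.
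\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quadratic}]
The truthful profile is regular. Every regular profile has a ready player, namely any player outside $X$ in the first letter not contained in $X$. By Lemma \ref{lem:regular}, no regular profile is an equilibrium, and an improving move either keeps the profile regular or completes the last round. Hence every improvement path to an equilibrium executes all of $W_k$, and $o_0$ moves at least $3^k$ times.

The game has at most $K(3^{k/2}+\lambda)$ players for a constant $K$. Note that $1+\lambda=1/(1-\alpha)$. Given $n\ge4K/(1-\alpha)$, take the largest $k$ with $K3^{k/2}\le n/2$, and add isolated players to reach $n$. Then $k\ge1$ and $3^k\ge n^2/(12K^2)$.
\end{proof}

\subsection{Tightness and Consequences}

The bound of \cite[Theorem 3.1]{IK22} becomes arbitrarily large for some values of $\alpha$. A rounding argument removes this dependence.

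\begin{lemma}\label{lem:upper}
If $\M$ has rational distances, then every improvement path of a game with a parameter has $O(n^2)$ moves. The constant depends only on $\M$.
\end{lemma}
\begin{proof}
Scale the distances to integers. A move is improving exactly when $\lambda A+A'>0$, for integers $A,A'$ that depend on the move and satisfy $|A|\le D$ and $|A'|\le Dn$. As a function of $\lambda$, this expression can change its sign only at a multiple of $1/D!$ that is at most $Dn$. So we can replace $\lambda$ by a multiple of $1/(2\cdot D!)$ that is at most $Dn+1$, without changing which moves are improving. Then the potential \eqref{eq:potential} is $O(n^2)$, and each move lowers it by at least $1/(2\cdot D!)$.
\end{proof}

\begin{corollary}
Fix $\alpha$ and a space $\M$ with rational distances. Over all $n$-player games with parameter $\alpha$ and all starting profiles, the worst-case length of a shortest improvement path to a pure Nash equilibrium is $O(n)$ if $\M$ is orientable modular, and $\Theta(n^2)$ otherwise. The second case includes:
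\begin{enumerate}
\item[(i)] the discrete metric with at least three points;
\item[(ii)] every $\infty$-product, that is, product with the maximum distance, of two or more spaces that each have at least two points.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:linear} and \ref{thm:quadratic} with Lemma \ref{lem:upper}. In (i), three distinct points have no median. In (ii), let $\delta$ be the least positive distance in the product. It is attained by two points $x,y$ that differ in one coordinate. Obtain $z$ from $x$ by changing another coordinate. Then $d(x,z)=d(y,z)$, so a median of $x,y,z$ would be at distance $\delta/2$ from $x$. No such point exists.
\end{proof}

Ishizuka and Kamiyama \cite[Section 4.3]{IK22} observed that their decomposition method can fail for $\infty$-products. Part (ii) shows that for these products no choice of improving moves is fast in the worst case, even if every factor has only two points.

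\section{Relationship between Improvement Paths and Best Response Paths}\label{sec:best}

The moves in Theorem \ref{thm:linear} are best responses only within the sets $S_i^t$. This section first shows that true best responses suffice for subspaces of $\ell_1$, which include the discrete metrics, tree metrics and their $1$-products. It then shows that they do not suffice in general.

\begin{theorem}\label{thm:ell1}
Let $L\subseteq\R^q$ be finite, with the $\ell_1$-distance. If $L$ is closed under coordinatewise medians of triples, then in every game with penalties, every profile is joined to a pure Nash equilibrium by a best response path on which each player moves at most $2q(|L|-1)$ times. Otherwise, the conclusion of Theorem \ref{thm:quadratic} holds.
\end{theorem}
\begin{proof}
The only possible median of three points is their coordinatewise median. So in the second case, $\M$ is not modular.

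Suppose that $L$ is closed. Two consecutive values of a coordinate define a \emph{split} of $L$ into two sides, and their difference is its \emph{width}. There are at most $q(|L|-1)$ splits. The value $f_h(z)$ is the sum, over all splits, of the width times the $h$-weight of the side not containing $z$.

Consider a player at $x$ with weight vector $h$. For each split, select the heavier side, or the side of $x$ in case of a tie. Each selected side carries more than half of $h+\epsilon\one_x$ for small $\epsilon>0$, so any two of them meet. It follows by induction on $r$ that any $r\ge3$ of them meet. Indeed, for $i=1,2,3$, take a point in all of them except possibly the $i$-th; the median of these three points lies in all of them. So there is a point $z$ in all selected sides. It minimizes every term of $f_h$, and hence it is a best response. We always use this best response. With it, a player crosses a split exactly when she moves while on its strictly lighter side.

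Now treat the splits one at a time, using the two-stage order known for two strategies \cite{CKO18,FKW13}. First move players who are on the first side and find it strictly lighter, until none remains. Then do the same for the second side. All these moves are improving, and each player makes at most two of them. During the second stage, the first side only gains weight. So afterward nobody is on her strictly lighter side, and no later move crosses this split. At the end, every player minimizes every term of her cost.
\end{proof}

\begin{example}
Let $L$ be the set of the sixteen linear subspaces of $\mathbb F_2^3$, with
\[
 d(U,U')=\dim(U+U')-\dim(U\cap U').
\]
This is the metric of the covering graph of a modular lattice, so it is orientable modular (see \cite[Section 2]{DK21}), and Theorem \ref{thm:linear} applies. We show that the conclusion of Theorem \ref{thm:quadratic} nevertheless holds for best response paths.

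Let $p,q,r$ be independent one-dimensional subspaces. Call the pairs $e=(p,q)$ and $g=(p+r,q+r)$ \emph{linked}. Then $J(e,g)=4$. Besides the endpoints, $I(p,q)$ contains only $0$ and $p+q$, and $I(p+r,q+r)$ contains only $r$ and $\mathbb F_2^3$. Let $z$ be one of the two interior points for $e$. Direct computation gives
\begin{equation}\label{eq:flat}
 d(z,s)=\tfrac12\bigl(d(e^0,s)+d(e^1,s)\bigr)\qquad\text{for } s\in\{e^0,e^1,g^0,g^1\}.
\end{equation}
Both sides equal $1$ at the points of $e$ and $2$ at the points of $g$. The same holds with $e$ and $g$ exchanged.

Let $p'$ be a one-dimensional subspace outside $p+q$, and let $r$ be the third one-dimensional subspace of $p+p'$. Then $(p,q)$ and $(p',q)$ are both linked to $(p+r,q+r)$. The second coordinate can be replaced in the same way. So
\[
 (p,q),\ (p',q),\ (p',p),\ (q,p)
\]
extends to a twisted walk in which consecutive pairs are linked.

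Apply the construction of Section \ref{sec:network} to this walk. Its pairs are not switches, so we use $h=\one_{e^0}+\one_{e^1}$ in step 1 of Lemma \ref{lem:player}. For a player of type $e$, the strategies outside $I(e^0,e^1)$ are then worse than both $e^0$ and $e^1$. Her preferred strategy and all her neighbors stand at points of $e$ or of a linked pair. By \eqref{eq:flat}, each interior point costs exactly the average of the two endpoints. Hence she has an improving move exactly when her flip is improving, and the flip is then her unique best response. The rest of the proof is unchanged. \qed
\end{example}

\section{Conclusion}

We have shown that linear improvement paths exist from all profiles exactly on the orientable modular spaces. On every other finite space, quadratically many moves can be unavoidable. Thus the line that separates the easy and hard cases of minimizing the potential also separates the linear and quadratic cases of reaching an equilibrium by improving moves.

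Two questions remain open. The first is to classify the orientable modular spaces that admit linear best response paths; Section \ref{sec:best} shows that both behaviors occur. The second concerns irrational distances. Theorems \ref{thm:linear} and \ref{thm:quadratic} allow them, but Lemma \ref{lem:upper} does not, and we do not know whether a fixed space can force more than quadratically many moves.

\end{document}
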